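\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{co}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{hypothesis}[teo]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sR}{\mathsf R}
\newcommand{\sL}{\mathsf L}
\newcommand{\calH}{\mathcal H}
\newcommand{\calD}{\mathcal D}
\newcommand{\calU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title[Liftable Volterra kernels]{Liftable Volterra kernels:\\ characterizations in UMD Banach spaces and in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

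\begin{document}

\begin{abstract}
We ask which kernels $K\in L^2_{loc}(\R_+)$ allow a scalar stochastic Volterra equation to be lifted, on every finite horizon, by a $C_0$-semigroup and a bounded observation functional. We prove that lifts in UMD spaces exist if and only if the Gaussian forward curves of $K$ take values in UMD spaces of continuous functions. For subquotients of UMD lattices, the exact condition is that each Hankel operator of $K$ be $p$-summing for some finite $p$. In particular every monotone kernel in $L^2_{loc}(\R_+)$ has UMD lifts. Hilbert lifts with quasi-contractive semigroups exist if and only if $\sqrt t\,K(t)$, extended by zero, is locally the Fourier transform of an integrable function. For nonnegative, nonincreasing, convex kernels we also characterize the existence of arbitrary Hilbert lifts, and we find a completely monotone kernel that has none. For drift control with bounded Lipschitz data, in the weak formulation, every UMD lift yields a uniquely solvable mild Hamilton--Jacobi--Bellman equation and an optimal feedback.
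\end{abstract}
\maketitle

\noindent\emph{Keywords:} Markovian lift; UMD Banach space; Hankel operator; Hardy space; Hamilton--Jacobi--Bellman equation.

\section{Introduction}

Our starting point is the cost
\begin{equation}\label{J}
J(t,x,u)=\E\left[\int_t^TF(\tau,X^u_\tau,u_\tau)\,d\tau+G(X^u_T)\right],
\end{equation}
to be minimized over predictable controls $u$ with values in a set $\calU\subset\R$. The scalar state solves
\begin{align}
X^u_\tau=x(\tau)&+\int_t^\tau K(\tau-s)\big[\beta(s,X^u_s)+\sigma(s,X^u_s)R(s,X^u_s,u_s)\big]ds\nonumber\\
&+\int_t^\tau K(\tau-s)\sigma(s,X^u_s)\,dW_s,\label{X}
\end{align}
where $W$ is a real Brownian motion, $x$ is a given curve and $K\in L^2_{loc}(\R_+)$. Such equations model carry-over effects in advertising, delays and rough volatility.

Since $X^u$ is not Markovian in general, dynamic programming is usually applied to a \emph{Markovian lift} \cite{CT}. One writes $K(t)=\langle g,S_t\nu\rangle$, where $S$ is a semigroup on a Banach space $E$, $g\in E^*$, and $\nu$ is a possibly generalized vector. Then $X^u=\langle g,Z^u\rangle$ for the solution $Z^u$ of an evolution equation in $E$. Di Nunno and Giordano \cite{DNG} treat \eqref{J}--\eqref{X} in this way when $E$ is a UMD space. They assume that $K$ is liftable, and they motivate UMD spaces by the prospect of covering more kernels than Hilbert spaces do. This raises two questions. Which kernels are liftable? And does the geometry of $E$ really affect the answer?

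The literature provides sufficient conditions. Completely monotone kernels with $\int_0^1t^{-1/2}K(t)\,dt<\infty$ are lifted in an $L^1$ space in \cite{AMP} and in a Hilbert space in \cite{Ham}. Regular kernels are lifted in Sobolev spaces in \cite{PT}, and \cite{BBCF} gives an abstract Hilbert framework covering Laplace and shift constructions. It is shown in \cite{FGW} that lifts are typically infinite dimensional. The deterministic analogue of our question is the realization problem of \cite{BB}. We know of no earlier necessary and sufficient condition for the lifts studied here.

We allow every $C_0$-semigroup. We require $g$ to be bounded, and of $\nu$ we ask only that the lifted Gaussian process exist in $E$ (Definition \ref{def:lift}). Our results are as follows.
\begin{enumerate}
\item $K$ is liftable in UMD spaces if and only if, for every $T$, the \emph{forward curve} $x\mapsto\int_0^TK(x+s)\,dW_s$ takes values in a UMD space continuously embedded in $C[0,T]$ (Theorem \ref{th:UMD}). No shift invariance is required of that space.
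\item $K$ is liftable in subquotients of UMD lattices if and only if each of its Hankel operators $L^2(0,T)\to C[0,T]$ is $p$-summing for some $p<\infty$ (Theorem \ref{th:lattice}). This covers every monotone $K\in L^2_{loc}(\R_+)$, and every kernel with the $L^2$-H\"older regularity usually assumed for Volterra equations \cite{ALP}.
\item $K$ is liftable in Hilbert spaces with $\|S_t\|\le e^{\omega t}$ if and only if $\sqrt t\,K(t)$, extended by zero to $t\le0$, is locally the Fourier transform of an integrable function (Theorem \ref{th:Hilbert}).
\item Let $K$ be nonnegative, nonincreasing and convex, and put $m_j=2^{-j/2}K(2^{-j})$. Then lifts as in (3) exist exactly when $m\in\ell^1$, and arbitrary Hilbert lifts exactly when $m\in\ell^\rho$ for some $\rho<2$. UMD lifts exist for all $m\in\ell^2$, that is, whenever $K\in L^2(0,1)$ (Theorem \ref{th:convex}).
\end{enumerate}
Thus the integrability condition of \cite{Ham} is necessary for lifts of the type used there, and UMD spaces do reach kernels that no Hilbert space can. We do not obtain a criterion for arbitrary Hilbert lifts of general kernels.

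Statement (1) is a positive answer, for UMD spaces, to an analogue of a question of Peller \cite{Peller}. He asked whether a sequence whose Hankel matrix factors through a Hilbert space must be a coefficient of a power bounded Hilbert space operator, and Pisier \cite{Pisier} showed that it need not be. The Hilbert version of (1) is also false (Remark \ref{rem:Peller}). Our proof first averages the given norm over translations on each range of time scales, in the spirit of the transference method of \cite{Haase}. It then glues the resulting spaces along a tree, as in the L\'evy--Ciesielski construction. The gluing uses both $\ell^q$-sums and quotients of $\ell^{q'}$-sums with $q$ large, and this is why it leaves the class of Hilbert spaces.

We then return to \eqref{J}--\eqref{X}. In \cite{DNG} the Hamilton--Jacobi--Bellman (HJB) equation needs $\nu\in E$. Bolli and de Feo \cite{BdF} allow singular completely monotone kernels for linear dynamics with additive noise. Fontana \cite{Fontana} solves the weak formulation for general kernels by a backward equation, without a lift or a Markovian value function. For bounded Lipschitz data we show that every UMD lift carries an HJB equation and an optimal feedback in the weak formulation. This part adapts known arguments \cite{EPQ,FT,FT2}.

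Section 2 collects the tools and defines lifts. Section 3 contains the characterizations, Section 4 treats the control problem, and Section 5 gives kernels that separate all the classes above.

\section{Some preliminary results}

Scalars are complex, except in Section 4. For a real kernel, one passes between real and complex lifts by complexification and by taking the real part of $g$. We put $H=L^2(\R_+)$ and extend its elements by zero to $\R$. The shifts are $\sR_tf=f(\cdot-t)$ and $\sL_tf=f(\cdot+t)$. The constant $C$ may change from line to line.

\subsection{Radonifying and summing operators}
Let $H_0$ be a Hilbert space with orthonormal basis $(e_n)$, and let $(\gamma_n)$ be independent standard Gaussian variables. An operator $\Phi:H_0\to E$ is \emph{radonifying}, written $\Phi\in\gamma(H_0,E)$, if $\sum\gamma_n\Phi e_n$ converges in $L^2(\Omega;E)$. The norm of the sum is $\|\Phi\|_\gamma$. For Hilbert $E$ this is the Hilbert--Schmidt norm. We use two facts from \cite[Chapter 9]{HNVW}.
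\begin{itemize}
\item[(G1)] $\|A\Phi U\|_\gamma\le\|A\|\|\Phi\|_\gamma\|U\|$. If $U_n^*\to U^*$ strongly, then $\|\Phi U_n-\Phi U\|_\gamma\to0$.
\item[(G2)] For $1\le q<\infty$ we have $\gamma(H_0,L^q(\mu;E))=L^q(\mu;\gamma(H_0,E))$, with constants depending only on $q$. The same holds for $\ell^q$-sums.
\end{itemize}
An operator $\Gamma$ on $H_0$ is \emph{$p$-summing} if, for all finite families $(f_i)$,
\[
\Big(\sum_i\|\Gamma f_i\|^p\Big)^{1/p}\le C\,w_p(f),\qquad w_p(f):=\sup_{\|h\|\le1}\Big(\sum_i|(f_i,h)|^p\Big)^{1/p}.
\]
The best constant is $\pi_p(\Gamma)$, and it is nonincreasing in $p$. By Pietsch's theorem \cite{DJT}, there is then a probability measure $\mu$ on the unit ball of $H_0$ such that
\begin{equation}\label{Pietsch}
\|\Gamma f\|^p\le\pi_p(\Gamma)^p\int|(f,h)|^p\,\mu(dh),\qquad f\in H_0.
\end{equation}

\subsection{UMD Banach spaces}
A space $E$ is UMD if martingale differences are unconditional in $L^2(\Omega;E)$. A \emph{subquotient} is a quotient of a closed subspace. The UMD property passes to subquotients and to $L^q(\mu;E)$ for $1<q<\infty$. The Schatten classes with exponent in $(1,\infty)$ are UMD. Lebesgue, Sobolev and Besov spaces with exponents in $(1,\infty)$ are subquotients of UMD lattices. UMD spaces have finite cotype and are $K$-convex \cite{HNVW}, which has the following consequences.
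\begin{itemize}
\item[(U1)] There is $r\in[2,\infty)$ such that $\sum_l\|\Phi P_l\|_\gamma^r\le C\|\Phi\|_\gamma^r$ for all mutually orthogonal projections $P_l$ on $H_0$. This is the cotype inequality for independent Gaussian vectors.
\item[(U2)] If $Q:E_1\to E$ is a quotient map and $E_1$ is UMD, every $\Phi\in\gamma(H_0,E)$ equals $Q\Phi_1$ for some $\Phi_1\in\gamma(H_0,E_1)$. Indeed, by trace duality the adjoint of $\Phi_1\mapsto Q\Phi_1$ is the embedding of $\gamma(H_0^*,E^*)$ in $\gamma(H_0^*,E_1^*)$, which is bounded below.
\item[(U3)] A UMD lattice is $p$-concave for some $p<\infty$. Moreover, in every Banach lattice, $\|(\sum|z_n|^2)^{1/2}\|\le C\,\E\|\sum\gamma_nz_n\|$; see \cite{LT}.
\end{itemize}

\subsection{Lifts of a kernel}
We describe $\nu$ through the operator given formally by $\Phi f=\int f(s)S_s\nu\,ds$.

\begin{defin}\label{def:lift}
A \emph{lift of $K$ on $[0,T]$} consists of a separable Banach space $E$, a $C_0$-semigroup $S$ on $E$, a functional $g\in E^*$, and a linear map $\Phi$ from the compactly supported elements of $H$ to $E$, such that
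\begin{itemize}
\item $\Phi$ is radonifying on $L^2(0,a)$ for every $a<\infty$;
\item $S_t\Phi f=\Phi\sR_tf$ for all $f$ and all $t\ge0$;
\item $\langle g,\Phi f\rangle=\int_0^TK(s)f(s)\,ds$ for $f\in L^2(0,T)$.
\end{itemize}
The lift is \emph{quasi-contractive} if $\|S_t\|\le e^{\omega t}$ for some $\omega\ge0$. We call $K$ \emph{liftable} in a class of spaces if, for every $T$, it has a lift on $[0,T]$ with $E$ in that class.
\end{defin}

\begin{obs}
The first condition says exactly that the lifted Gaussian process $\int_0^tS_{t-s}\nu\,dW_s$ exists in $E$, so it cannot be weakened. If $E$ is a Hilbert space, it means that $\Phi f=\int f(s)\nu(s)\,ds$ with $\nu(\cdot)\in L^2_{loc}(\R_+;E)$, and then $S_t\nu(s)=\nu(s+t)$ almost everywhere. This is the square integrability condition of \cite{CT}. Boundedness of $g$ is what makes the coefficients and costs continuous functions of the lifted state.

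The definition in \cite{DNG} is the special case where $\nu\in E$ and $S$ is uniformly continuous. That case does not distinguish between spaces. Indeed, it forces $K(t)=\sum k_nt^n/n!$ with $|k_n|\le Ca^n$ for some $a>0$. Such a kernel is realized on $\ell^2$ by taking $2a$ times the backward shift as generator, $\nu=(k_n(2a)^{-n})_n$, and $g$ the first coordinate.
\end{obs}

Direct sums show that a sum of liftable kernels is liftable. Time can be rescaled, so in constructions we may assume $T=1$. We shall build lifts through the next lemma.

\begin{lema}\label{lem:closure}
Let $\Phi\in\gamma(H,E)$ and $k\in H$. Assume that $\|\Phi\sR_tf\|\le Me^{\omega t}\|\Phi f\|$ and $|\int kf|\le C\|\Phi f\|$ for all $f\in H$ and $t\ge0$. Then the closure of $\Phi(H)$ carries a lift of $k$ on every interval $[0,T]$, with $\|S_t\|\le Me^{\omega t}$.
\end{lema}
\begin{proof}
Put $S_t\Phi f=\Phi\sR_tf$ and $\langle g,\Phi f\rangle=\int kf$, and extend by continuity. The semigroup $S$ is strongly continuous because $\sR$ is.
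\end{proof}

The \emph{Hankel operators} of $K$ are
\[
\Gamma_K^T:L^2(0,T)\to C[0,T],\qquad \Gamma^T_Kf(x)=\int_0^TK(x+s)f(s)\,ds.
\]
For $k\in H$ we write $\Gamma_k:H\to C_b(\R_+)$ for the same operator with $T=\infty$. It satisfies $\Gamma_k\sR_t=\sL_t\Gamma_k$.

\subsection{Further tools}
Let $\hat h(t)=\int e^{-ity}h(y)\,dy$. The Wiener algebra is $A(\R)=\{\hat h:h\in L^1(\R)\}$, with $\|\hat h\|_A=\|h\|_1$. It contains $W^{1,p}(\R)$ for $1<p\le2$, by the Hausdorff--Young inequality. We use the following classical theorems.
\begin{itemize}
\item[(T1)] \emph{Atomic decomposition and Hardy's inequality} \cite{Stein}. Let $h\in L^1$ with $\hat h=0$ on $(-\infty,0]$. Then $h=\sum c_la_l$ with $\sum|c_l|<\infty$, where $a_l$ has mean zero, is supported in some interval $[y_l-\rho_l,y_l+\rho_l]$, and is bounded by $1/\rho_l$. Moreover $\int_0^\infty|\hat h(t)|\,dt/t<\infty$.
\item[(T2)] \emph{Coifman--Meyer} \cite{CM}. Let $\varsigma$ be smooth on $\R^2\setminus\{0\}$ and homogeneous of degree zero. For Schwartz functions $f_1,f_2$, the function $\xi\mapsto\iint\varsigma(y,x)f_1(y)f_2(x)e^{i\xi(y+x)}dx\,dy$ has $L^1$ norm at most $C\|f_1\|_2\|f_2\|_2$.
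\item[(T3)] \emph{Gurarii--Gurarii, James} \cite{James}. Let $(z_j)$ be a basic sequence in a Hilbert space, with norms bounded above and below. Then $\|\sum a_jz_j\|\le C\|a\|_{\ell^p}$ for some $p>1$.
\item[(T4)] For $|s|<1/2$, multiplication by the indicator of a half-line is bounded on the Sobolev space $H^s(\R)$, uniformly in the half-line \cite{Triebel}.
\end{itemize}

\section{The lifting problem}

Throughout this section $K\in L^2_{loc}(\R_+)$.

\subsection{On lifts in UMD spaces}

\begin{teo}\label{th:UMD}
The following are equivalent.
\begin{itemize}
\item[i)] $K$ is liftable in UMD spaces.
\item[ii)] For every $T$ there are a UMD space $Y$, an operator $\Psi\in\gamma(L^2(0,T),Y)$ and a bounded operator $\mathcal J:Y\to C[0,T]$ such that $\Gamma_K^T=\mathcal J\Psi$.
\end{itemize}
If the factorization in ii) holds on the horizon $2T$, then $K$ has a lift on $[0,T]$ in a subquotient of $\ell^q(\ell^{q'}(L^2(\mu;Y)))$, for some measure $\mu$ and some $q\in(2,\infty)$, where $1/q+1/q'=1$.
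\end{teo}

Replacing $Y$ by $Y/\ker\mathcal J$, we see that ii) is the condition on forward curves stated in the introduction. These curves are the state variable of \cite{VZ}, where they are regarded as elements of $C[0,T]$.

We prepare the proof of the main implication. Fix a factorization $\Gamma_K^2=\mathcal J\Psi$. Let $\eta\in C_c^\infty(-2,2)$ with $\eta=1$ on $[-1,1]$. A \emph{block} is a set $B=\{j\in\mathbb N_0:a\le j\le b\}$, where $a\in\mathbb N_0$ and $a\le b\le\infty$. We put
\[
\chi_B(t)=\eta(2^at)-\eta(2^{b+1}t),\qquad K_B=\chi_BK\one_{(0,\infty)},\qquad \Lambda_B=(2^{-b-3},2^{1-a}),
\]
omitting the second term of $\chi_B$ when $b=\infty$. Then $K_B$ is supported in $[2^{-b-1},2^{1-a}]$ and $K_{\mathbb N_0}=\eta K$. If $B$ is a finite disjoint union of blocks $D$, then $K_B=\sum K_D$. We write $\Gamma_B=\Gamma_{K_B}$.

The first lemma produces shift invariance on each block, at the smallest time scale of that block.

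\begin{lema}\label{lem:block}
For every block $B$ there are a measure $\mu_B$ and an operator $\Psi_B:H\to L^2(\mu_B;Y)$ such that
\begin{itemize}
\item[a)] $\|\Psi_B\|_\gamma\le C\|\Psi\one_{\Lambda_B}\|_\gamma$, with $C$ independent of $B$;
\item[b)] $\|\Gamma_Bf\|_\infty\le\|\Psi_Bf\|$ for $f\in H$;
\item[c)] if $b<\infty$, then $\|\Psi_B\sR_tf\|\le\exp(2^{b+2}t)\|\Psi_Bf\|$ for $f\in H$ and $t\ge0$.
\end{itemize}
\end{lema}
\begin{proof}
Put $c=2^{-b-3}$. For $h\in L^2(\R)$ and $x\ge0$, let $\Gamma_Bh(x)=\int_\R K_B(x+s)h(s)\,ds$. Write $\chi_B(t)=\int e^{it\xi}w(\xi)\,d\xi$, where $\|w\|_1$ is bounded independently of $B$, and set
\[
n(h)^2=\int|w(\xi)|\,\big\|\Psi(e^{i\xi\cdot}\one_{\Lambda_B}h)\big\|_Y^2\,d\xi .
\]
The function $\Gamma_B(\one_{(c,\infty)}h)$ vanishes for $x>2$. For $x\le2$ it equals
\[
\int w(\xi)e^{ix\xi}\,\big[\mathcal J\Psi(e^{i\xi\cdot}\one_{\Lambda_B}h)\big](x)\,d\xi .
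\]
Hence $\|\Gamma_B(\one_{(c,\infty)}h)\|_\infty\le Cn(h)$. If $b=\infty$, then $c=0$ and we set $N=n$.

Let $b<\infty$ and put $h'=\one_{(-c,c)}h$. Since $K_B$ vanishes below $4c$, we have $\Gamma_Bh'(x)=0$ for $x\le2c$. For $x\ge2c$ we have $\Gamma_Bh'(x)=\Gamma_B(\sR_{2c}h')(x-2c)$, and $\sR_{2c}h'$ is supported in $[c,3c]$. Therefore, whenever $h$ vanishes below $-c$,
\[
\|\Gamma_Bh\|_\infty\le Cn_1(h),\qquad n_1(h)^2:=n(h)^2+n(\sR_{2c}h')^2 .
\]
For $f\in H$ and $-c\le u\le0$ we have $\Gamma_Bf(x)=\Gamma_B(\sR_uf)(x-u)$, so $\|\Gamma_Bf\|_\infty\le Cn_1(\sR_uf)$. Define
\[
N(f)^2=\frac1c\int_{-c}^\infty e^{-u/c}\,n_1(\sR_uf)^2\,du .
\]
The part of this integral over $[-c,0]$ gives $\|\Gamma_Bf\|_\infty\le CN(f)$. A change of variable gives $N(\sR_tf)^2\le e^{t/c}N(f)^2$.

In both cases $N(f)^2=\int\|\Psi\one_{\Lambda_B}U_\alpha f\|_Y^2\,\mu_B(d\alpha)$, where the $U_\alpha$ are contractions between $L^2$ spaces and the mass of $\mu_B$ is bounded independently of $B$. Let $\Psi_Bf$ be a fixed large multiple of the function $\alpha\mapsto\Psi\one_{\Lambda_B}U_\alpha f$. Then b) and c) hold, and a) follows from (G1) and (G2).
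\end{proof}

The second lemma arranges the blocks in a tree along which $\|\Psi_B\|_\gamma$ decays geometrically. We write $d(B)$ for the depth of a node, and $D\preceq B$ if $D=B$ or $D$ descends from $B$. A block \emph{straddles} $i$ if it contains both $i$ and $i+1$.

\begin{lema}\label{lem:tree}
Let $r$ be the exponent of (U1) for $Y$. There is a tree of blocks with root $\mathbb N_0$ such that
\begin{itemize}
\item[a)] the children of a node partition it, unless it has none, and a node has at most $2^{m+1}$ descendants $m$ levels below it;
\item[b)] $\|\Psi_B\|_\gamma\le C2^{-d(B)/r}$ for every node $B$;
\item[c)] if a node $B$ straddles $i$, then $B\cap[0,i]$ is a finite disjoint union of proper descendants of $B$, at most three of each depth.
\end{itemize}
\end{lema}
\begin{proof}
Let $v(n)$ be the supremum of $\sum_l\|\Psi\one_{A_l}\|_\gamma^r$ over finite families of disjoint intervals $A_l\subset(2^{1-n},2)$, with $v(0)=0$. The sequence $v$ is nondecreasing, and it is bounded by (U1). For a finite block, adding the interval $\Lambda_B$ to a family shows that $\|\Psi\one_{\Lambda_B}\|_\gamma^r\le v(b+4)-v(a)$. Let $\omega$ be the probability measure on $\mathbb N_0$ with $\omega(\{j\})$ proportional to $v(j+4)-v(j)+2^{-j}$. By Lemma \ref{lem:block} a),
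\[
\|\Psi_B\|_\gamma^r\le C\,\omega(B).
\]
For infinite blocks this follows by letting $b\to\infty$ and using (G1).

Singletons have no children. If a node $B$ is not a singleton, let $j$ be its least element with $\omega(B\cap[0,j])\ge\omega(B)/2$. The children of $B$ are the nonempty sets among $B\cap[0,j)$, $\{j\}$ and $B\cap(j,\infty)$. At most two of them have children, and each of these has mass at most $\omega(B)/2$. This gives a). It also gives $\omega(B)\le2^{1-d(B)}$, and hence b).

Since $\omega(\{i\})>0$, the singleton $\{i\}$ is a node. If $B$ straddles $i$, then $B\cap[0,i]$ is the union of $\{i\}$ and the left siblings of the nodes below $B$ on the path from $B$ to $\{i\}$. This proves c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:UMD}]
Given a lift on $[0,2T]$, take $Y=E$, $\Psi=\Phi$ and $\mathcal Jz(x)=\langle g,S_xz\rangle$. So i) implies ii). For the converse we assume $T=1$ and use the objects above. Put $\eps=1/(4r)$ and $q=8r$.

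\emph{Step 1: one space for each node.} Let $Y_D$ be the closure of $\Psi_D(H)$. By Lemma \ref{lem:block} there is a contraction $\mathcal J_D:Y_D\to C_b(\R_+)$ with $\mathcal J_D\Psi_D=\Gamma_D$. If $D$ is finite, there are also operators $S^D_t$ on $Y_D$ with
\[
\mathcal J_DS^D_t=\sL_t\mathcal J_D,\qquad\|S_t^D\|\le\exp(2^{\max D+2}t).
\]
For a node $B$, let $E_B$ be the space of functions $\theta\in C_b(\R_+)$ for which
\[
\|\theta\|_B=\inf\Big\{\Big(\sum_{D\preceq B}\big(2^{\eps(d(D)-d(B))}\|z_D\|_{Y_D}\big)^{q'}\Big)^{1/q'}:\ \theta=\sum_{D\preceq B}\mathcal J_Dz_D\Big\}
\]
is finite. Since $\eps q=2$, we have $\sum_{D\preceq B}2^{-\eps q(d(D)-d(B))}\le\sum_m2^{m+1-2m}=4$. By H\"older's inequality the series for $\theta$ converges uniformly, and
\begin{equation}\label{E1}
\|\theta\|_\infty\le2\|\theta\|_B .
\end{equation}
Thus $E_B$ is a quotient of an $\ell^{q'}$-sum of the spaces $Y_D$. Directly from the definition,
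\begin{align}
\|\Gamma_Bf\|_B&\le\|\Psi_Bf\|,\label{E2}\\
\|\theta\|_B&\le2^{\eps(d(D)-d(B))}\|\theta\|_D&&\text{if }D\preceq B,\label{E3}\\
\|\sL_t\theta\|_B&\le\exp(2^{\max B+2}t)\|\theta\|_B&&\text{if $B$ is finite}.\label{E4}
\end{align}

\emph{Step 2: the operator $\Phi$.} Let $\mathcal E$ be the $\ell^q$-sum of the spaces $E_B$ over all nodes. It is a subquotient of $\ell^q(\ell^{q'}(L^2(\mu;Y)))$, where $\mu$ is the disjoint sum of the measures $\mu_D$. In particular it is UMD. Put
\[
\Phi f=\big(2^{2\eps d(B)}\,\Gamma_Bf\big)_B .
\]
By (G2), \eqref{E2} and Lemma \ref{lem:tree}, we have $\Phi\in\gamma(H,\mathcal E)$, because
\[
\sum_B2^{2\eps qd(B)}\|\Psi_B\|_\gamma^q\le C\sum_{n\ge0}2^{n+1}\,2^{4n}\,2^{-8n}<\infty .
\]
Applying \eqref{E1} at the root gives $|\int\eta Kf|=|\Gamma_{\mathbb N_0}f(0)|\le2\|\Phi f\|$.

\emph{Step 3: the shifts are bounded.} If $t\ge2$, then $\Phi\sR_tf=0$. Otherwise let $t>0$ and choose $i\ge0$ with $2^{-i}\le t<2^{1-i}$. Denote by $y_B$ and $y'_B$ the norms of the $B$-th components of $\Phi f$ and $\Phi\sR_tf$.

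If $B\subset(i,\infty)$, then $K_B$ vanishes beyond $t$, so $y'_B=0$. If $B\subset[0,i]$, then $y_B'\le e^8y_B$ by \eqref{E4}. The remaining nodes straddle $i$, and there is at most one of them, $B_n$, at each depth $n$. Write $B_n\cap[0,i]=\bigcup D$ as in Lemma \ref{lem:tree} c). The block $B_n\cap(i,\infty)$ contributes nothing, so $\Gamma_{B_n}\sR_tf=\sum_D\sL_t\Gamma_Df$. By \eqref{E3} and \eqref{E4},
\[
y'_{B_n}\le e^8\sum_D2^{-\eps(d(D)-n)}y_D\le3e^8\sum_{m>n}2^{-\eps(m-n)}\max_{d(D)=m}y_D .
\]
Young's convolution inequality gives $\sum_n(y'_{B_n})^q\le C\sum_Dy_D^q$. Hence $\|\Phi\sR_tf\|\le C\|\Phi f\|$ for all $t\ge0$. Lemma \ref{lem:closure} now yields a lift of $\eta K$, which equals $K$ on $[0,1]$.
\end{proof}

\subsection{On lifts in function spaces}
For the function spaces met in practice, condition ii) becomes an inequality involving $K$ alone.

\begin{teo}\label{th:lattice}
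$K$ is liftable in subquotients of UMD Banach lattices if and only if, for every $T$, the operator $\Gamma_K^T$ is $p$-summing for some $p<\infty$.
\end{teo}
\begin{proof}
Assume that $\Gamma_K^T$ is $p$-summing, with $p\ge2$, and take $\mu$ as in \eqref{Pietsch}. The map $\Psi f=(f,\cdot)\in L^p(\mu)$ is radonifying by (G2). By \eqref{Pietsch}, $\Gamma_K^T$ factors through the closure $Y$ of the range of $\Psi$. Theorem \ref{th:UMD} then gives lifts in subquotients of iterated Lebesgue spaces with exponents in $(1,\infty)$, and these are UMD lattices.

Conversely, let $K$ have a lift on $[0,2T]$ in a subquotient of a UMD lattice $\mathcal L$. By (U2), $\Gamma_K^T$ factors through a radonifying operator $\Phi_1$ with values in a closed subspace of $\mathcal L$. We recall the standard argument showing that $\Phi_1$ is $p$-summing when $\mathcal L$ is $p$-concave. Let $(f_i)$ be a finite family and $(e_n)$ an orthonormal basis of its span. The inequality
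\[
\Big(\sum_i|\Phi_1f_i|^p\Big)^{1/p}\le w_p(f)\Big(\sum_n|\Phi_1e_n|^2\Big)^{1/2}
\]
holds in $\mathcal L$, because it holds for scalars. By (U3), $(\sum\|\Phi_1f_i\|^p)^{1/p}\le Cw_p(f)\|\Phi_1\|_\gamma$.
\end{proof}

The criterion can be checked by chaining. Let $N(\delta)$ be the least size of a $\delta$-net of the set $\{\sL_xK:0\le x\le T\}\subset L^2(0,T)$, and let $\lambda\ge\|K\|_{L^2(0,2T)}$ be positive. We claim that
\begin{equation}\label{chain}
\pi_p(\Gamma_K^T)\le2\lambda\sum_{l\ge0}2^{-l}N(2^{-l}\lambda)^{1/p}.
\end{equation}
Choose minimal $2^{-l}\lambda$-nets. Let $\Delta_0$ be the first net. For $l\ge1$, let $\Delta_l$ contain, for each point of the $l$-th net, its difference with a nearest point of the previous net. Elements of $\Delta_l$ have norm at most $2^{1-l}\lambda$, and
\[
\|\Gamma_K^Tf\|_\infty\le\sum_l\Big(\sum_{h\in\Delta_l}\Big|\int hf\Big|^p\Big)^{1/p}.
\]
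Minkowski's inequality gives \eqref{chain}.

\begin{co}\label{co:mon}
\begin{itemize}
\item[a)] $K$ is liftable in subquotients of UMD lattices if it is real and monotone on $(0,\infty)$. The same holds if, for every $T$, there are $C,\kappa>0$ with
\begin{equation}\label{Holder}
\int_0^T|K(s+h)-K(s)|^2ds\le Ch^\kappa,\qquad0<h\le1 .
\end{equation}
\item[b)] If $K$ is liftable in UMD spaces and $0<\delta<T$, there are $C,\kappa>0$ such that $\|K\|_{L^2(I)}\le C|I|^\kappa$ for all intervals $I\subset[\delta,T]$.
\item[c)] Let $K$ be real and monotone on each interval $(t_i,t_{i+1})$, where $0=t_0<t_1<\cdots\to\infty$. Then $K$ is liftable in UMD spaces if and only if, for all $0<\delta<T$, it belongs to $L^p(\delta,T)$ for some $p>2$.
\end{itemize}
\end{co}
\begin{proof}
a) By \eqref{chain} it suffices that $N(\delta)$ grow at most polynomially in $1/\delta$. This is clear under \eqref{Holder}. If $K$ is monotone, a change of sign and the addition of a constant make it nonnegative and nonincreasing on $(0,2T]$. For $x<y$ we then have, in $L^2(0,T)$,
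\begin{equation}\label{monotone}
\|\sL_xK-\sL_yK\|^2\le\|\sL_xK\|^2-\|\sL_yK\|^2 .
\end{equation}
Hence $N(\delta)\le1+\delta^{-2}\|K\|^2_{L^2(0,T)}$.

b) Assume $\|K\|_{L^2(I)}>0$. For integers $0\le l\le\delta/|I|$, put $x_l=l|I|$ and $f_l=\sL_{x_l}(\bar K\one_I)/\|K\|_{L^2(I)}$. These functions are orthonormal in $L^2(0,T)$, and $\Gamma_K^Tf_l(x_l)=\|K\|_{L^2(I)}$. By Theorem \ref{th:UMD} and (U1), $(\delta/|I|)\,\|K\|_{L^2(I)}^r\le C$.

c) Suppose that $K$ is liftable, and unbounded on one side of $t_i$, where $i\ge1$. Monotonicity and b) give $|K(t)|\le C|t-t_i|^{\kappa-1/2}$ on that side, near $t_i$. This proves necessity.

For sufficiency write $K=K^0+K^1$ with $K^0(t)=K(\min(t,t_1/2))$. Then $K^0$ is monotone. On a bounded interval, $K^1$ is piecewise monotone and lies in some $L^p$ with $p>2$. Its truncation at height $\lambda\ge1$ has variation at most $C\lambda$, and the remainder has squared $L^2$ norm at most $C\lambda^{2-p}$. So the integral in \eqref{Holder} for $K^1$ is at most $C(\lambda^2h+\lambda^{2-p})$. Take $\lambda=h^{-1/p}$ and apply a).
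\end{proof}

\subsection{On lifts in Hilbert spaces}
Write $t_+=\max(t,0)$.

\begin{teo}\label{th:Hilbert}
$K$ has a quasi-contractive Hilbert lift on every interval $[0,T]$ if and only if, for every $\chi\in C_c^\infty(\R)$, the function $\chi(t)\sqrt{t_+}\,K(t)$ agrees almost everywhere with an element of $A(\R)$.
\end{teo}

The lifts will be sums of Sobolev spaces. For $\rho>0$ and $y\in\R$, let $W_{\rho,y}$ be the space $W^{1,2}(\R_+)$ with the norm given by
\[
\|\theta\|^2_{\rho,y}=\rho\|\theta\|_2^2+\rho^{-1}\|(e^{iy\cdot}\theta)'\|_2^2 .
\]
The left shifts are contractions on $W_{\rho,y}$, and $|\theta(0)|\le\|\theta\|_{\rho,y}$. For $k$ locally absolutely continuous on $(0,\infty)$, put
\[
[k]_{\rho,y}^2=\int_0^\infty\|\sL_sk\|_{\rho,y}^2\,ds=\int_0^\infty t\big(\rho|k(t)|^2+\rho^{-1}|(e^{iyt}k(t))'|^2\big)\,dt .
\]
Then $[k]_{\rho,y}$ is the Hilbert--Schmidt norm of $\Gamma_k:H\to W_{\rho,y}$, and it dominates $\|k\|_2$.

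\begin{lema}\label{lem:sum}
If $\sum_l[k_l]_{\rho_l,y_l}<\infty$, then $\sum_lk_l$ has a Hilbert lift with a contraction semigroup.
\end{lema}
\begin{proof}
Put $\alpha_l=[k_l]_{\rho_l,y_l}^{1/2}$ and discard the zero terms. On $\bigoplus_lW_{\rho_l,y_l}$ take the left shift, $\Phi=(\alpha_l^{-1}\Gamma_{k_l})_l$ and $\langle g,\theta\rangle=\sum_l\alpha_l\theta_l(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:Hilbert}]
\emph{Sufficiency.} Take $\chi=1$ on $[0,T]$ and write $\chi\sqrt{t_+}K=\hat h$. Decompose $h=\sum c_la_l$ by (T1). Then $\hat a_l(t)=e^{-iy_lt}\varphi_l(\rho_lt)$, where $\varphi_l$ is the Fourier transform of a mean zero function bounded by $\one_{[-1,1]}$. Hence $\|\varphi_l\|_2+\|\varphi_l'\|_2\le C$ and $|\varphi_l(t)|\le|t|$. For $k_l(t)=t^{-1/2}\hat a_l(t)$, a change of variable gives
\[
[k_l]^2_{\rho_l,y_l}=\int_0^\infty\Big(|\varphi_l(t)|^2+\Big|\varphi_l'(t)-\frac{\varphi_l(t)}{2t}\Big|^2\Big)dt\le C .
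\]
Since $\chi K=\sum c_lk_l$ on $(0,\infty)$, Lemma \ref{lem:sum} applies.

\emph{Necessity.} Take a lift on $[0,T]$ with $\operatorname{supp}\chi\subset(-\infty,T)$. Put $\lambda=\omega+1$, and replace $S_t$ by $e^{-\lambda t}S_t$ and $\Phi f$ by $\Phi(e^{-\lambda\cdot}f)$. Now $\|S_t\|\le e^{-t}$, and $\Phi$ extends to a Hilbert--Schmidt operator on $H$. We have $\langle g,\Phi f\rangle=\int kf$ for some $k\in H$ that equals $e^{-\lambda t}K(t)$ on $(0,T)$. It suffices to show that $\sqrt{t_+}\,k\in A(\R)$.

We use the translation representation of Lax and Phillips \cite{LP}. Let $\mathcal A$ be the generator of $S$, and let $\mathcal N$ be the completion of its domain for the Hilbert norm $|z|^2=-2\operatorname{Re}(\mathcal Az,z)$. Since $\int_0^\infty|S_xz|^2dx=\|z\|^2$, the map $(\mathcal Vz)(x)=S_xz$ extends to an isometry $\mathcal V:E\to L^2(\R_+;\mathcal N)$, and $\mathcal VS_t=\sL_t\mathcal V$.

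The Hilbert--Schmidt operator $\mathcal V\Phi$ has a square integrable integral kernel. Since $\sL_t\mathcal V\Phi=\mathcal V\Phi\sR_t$, this kernel has the form $n(x+s)$. Its square integrability means that $f_1(y):=\sqrt y\,n(y)$ belongs to $L^2(\R_+;\mathcal N)$. Choose $f_2\in L^2(\R_+;\mathcal N)$ with $\langle g,z\rangle=(\mathcal Vz,f_2)$. Then $k(t)=\int_0^\infty(n(x+t),f_2(x))\,dx$ for almost every $t>0$. With $\varphi(u)=(1-e^{-u})_+^{1/2}$ it follows that, for almost every $t\in\R$,
\[
\sqrt{t_+}\,k(t)=b_\varphi(t):=\int_{\{x>0,\ x+t>0\}}\varphi\Big(\log\frac{x+t}{x}\Big)\,\big(f_1(x+t),f_2(x)\big)\,dx .
\]
We claim that $\|b_\varphi\|_A\le C\|f_1\|_2\|f_2\|_2$. By expansion in an orthonormal basis of $\mathcal N$, the Cauchy--Schwarz inequality and density, it suffices to treat scalar $f_1,f_2\in C_c^\infty(0,\infty)$.

Write $\varphi=\varphi_0+\varphi_1$, where $\varphi_1$ is smooth, vanishes for $u\le1$ and equals $1$ for $u\ge2$. Then $\varphi_0\in W^{1,3/2}(\R)$, so $\varphi_0(u)=\int e^{i\xi u}w(\xi)\,d\xi$ with $w\in L^1$. Thus $b_{\varphi_0}$ is the integral, against $w$, of the correlations of $y^{i\xi}f_1(y)$ and $x^{i\xi}f_2(x)$. By Plancherel's theorem each of these has $A$-norm at most $\|f_1\|_2\|f_2\|_2$.

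Finally, $\varsigma(y,x)=\varphi_1(\log|y/x|)$ is constant near the coordinate axes, so it extends to a symbol as in (T2). We have
\[
\int b_{\varphi_1}(t)e^{it\xi}dt=\iint\varsigma(y,x)f_1(y)\overline{f_2(-x)}\,e^{i\xi(y+x)}dx\,dy .
\]
So (T2) gives the bound for $b_{\varphi_1}$, and the claim follows.
\end{proof}

Away from the origin the assumption on the semigroup can be dropped.

\begin{co}\label{co:cont}
If $K$ is liftable in Hilbert spaces, then $\chi K\in A(\R)$ for every $\chi\in C_c^\infty(0,\infty)$. In particular $K$ has a continuous version on $(0,\infty)$.
\end{co}
\begin{proof}
After rescaling, $\operatorname{supp}\chi\subset[2^{-b},1]$ for some $b$, and $\Gamma_K^2=\mathcal J\Psi$ with $Y$ a Hilbert space. Let $B=\{0,\dots,b\}$. By Lemmas \ref{lem:block} and \ref{lem:closure}, $K_B$ has a quasi-contractive Hilbert lift. Since $K_B=K$ on $[2^{-b},1]$, Theorem \ref{th:Hilbert} applied to $K_B$ and the test function $\chi(t)t^{-1/2}$ gives the result.
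\end{proof}

\subsection{On convex kernels}
The following theorem covers all completely monotone kernels in $L^2_{loc}(\R_+)$.

\begin{teo}\label{th:convex}
Let $K\in L^2_{loc}(\R_+)$ be nonnegative, nonincreasing and convex on $(0,\infty)$. Put $m_j=2^{-j/2}K(2^{-j})$, so that $m\in\ell^2(\mathbb N_0)$. Then
\begin{itemize}
\item[i)] $K$ is liftable in UMD spaces;
\item[ii)] $K$ is liftable in Hilbert spaces if and only if $m\in\ell^\rho$ for some $\rho<2$;
\item[iii)] $K$ has quasi-contractive Hilbert lifts on all intervals $[0,T]$ if and only if $m\in\ell^1$, that is, $\int_0^1t^{-1/2}K(t)\,dt<\infty$.
\end{itemize}
\end{teo}
\begin{proof}
Part i) is in Corollary \ref{co:mon}. The conditions on $m$ are invariant under dyadic rescaling, so in the constructions we take $T=1$. Let $K_j=K_{\{j\}}$ and $\mu_j=m_{j+2}+2^{-j}$. Convexity gives $|K'(t)|\le2K(t/2)/t$, and therefore
\begin{equation}\label{Kj}
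\|K_j\|_2\le[K_j]_{2^j,0}\le C\mu_j .
\end{equation}
Sufficiency in iii) follows from Lemma \ref{lem:sum}. Necessity follows from Theorem \ref{th:Hilbert} and Hardy's inequality (T1).

\emph{Sufficiency in ii).} We use a conditional basis of Babenko type. Assume $1<\rho<2$ and put $s=1-1/\rho\in(0,1/2)$. Let $P_0,P_1,\dots$ be consecutive intervals, from left to right, with lengths $\mu_j^\rho$. Their union $P$ is bounded. The functions $u_j=\one_{P_j}/|P_j|$ satisfy $\|u_j\|_{H^{-s}}\le C|P_j|^{s-1/2}=C\mu_j^{\rho/2-1}$. With $\theta_j=\Gamma_{K_j}f$, define
\[
\Phi f=\Big(\big(\mu_j^{\rho/2-1}\theta_j\big)_j,\ \sum_j\theta_j(0)u_j\Big)\in\Big(\bigoplus_jW_{2^j,0}\Big)\oplus H^{-s}(\R).
\]
At each point at most two of the $K_j$ are nonzero. So \eqref{Kj} gives $\|\Phi\|_\gamma^2\le C\sum\mu_j^\rho<\infty$. Pairing the second component with $\one_P\in H^s(\R)$ gives $|\int\eta Kf|\le C\|\Phi f\|$.

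Replacing $f$ by $\sR_tf$ does not increase the norm of the first component. The second becomes $0$ if $t\ge2$. If $2^{-i}\le t<2^{1-i}$ with $i\ge0$, it becomes
\[
\sum_{j\le i}\theta_j(0)u_j+\sum_{j\le i}\big(\theta_j(t)-\theta_j(0)\big)u_j .
\]
The first sum has norm at most $C\|\Phi f\|$ by (T4). So does the second, because $|\theta_j(t)-\theta_j(0)|\le(2^jt)^{1/2}\|\theta_j\|_{2^j,0}$. Lemma \ref{lem:closure} applies.

\emph{Necessity in ii).} Take a Hilbert lift on $[0,2]$ and write $\Phi f=\int f(s)\nu(s)\,ds$. For $j\ge1$ put $I_j=(2^{-j},2^{1-j})$ and $e_j=2^{j/2}\one_{I_j}$. The numbers $\phi_j=\|\nu\|_{L^2(I_j;E)}$ are square summable. Set
\[
c_j=2^{-j/4}+\sum_l2^{-|j-l|/4}\phi_l .
\]
Then $c\in\ell^2$, $c_j\ge\phi_j$ and $0<c_i\le2^{|i-j|/4}c_j$.

Let $M=\sup_{t\le2}\|S_t\|$. For almost all $s'<s\le2$ we have $\|\nu(s)\|\le M\|\nu(s')\|$. Averaging over $s'\in I_{j+1}$ shows that
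\begin{equation}\label{L1}
\|\Phi f\|\le C2^{j/2}c_j\|f\|_{L^1}\qquad\text{if $f$ is supported in }[2^{-j},2].
\end{equation}
Put $z_j=\Phi e_j/c_j$, so that $\|z_j\|\le1$. Let $t=2^{-i}$ with $i\ge1$. Apply \eqref{L1} to $\sR_te_j-e_j$ when $j\le i$. When $j>i$, apply it to $\sR_te_j$, with $i$ in place of $j$. This gives
\[
\|S_tz_j-z_j\|\le C2^{j-i}\quad(j\le i),\qquad\|S_tz_j\|\le C2^{(i-j)/4}\quad(j>i).
\]
Consequently, for every finitely supported sequence $a$,
\[
\Big\|\sum_{j\le i}a_jz_j\Big\|\le M\Big\|\sum_ja_jz_j\Big\|+C\|a\|_{\ell^\infty}.
\]
If $(\delta_j)$ is the unit vector basis of $\ell^2$, the vectors $(z_j,\delta_j)$ therefore form a basic sequence in $E\oplus\ell^2$, with norms in $[1,\sqrt2]$. By (T3) and duality, $(\langle g,z_j\rangle)_j\in\ell^{p'}$ for some $p'<\infty$. Finally,
\[
2^{-1/2}m_{j-1}\le\int Ke_j=c_j\langle g,z_j\rangle .
\]
H\"older's inequality gives $m\in\ell^\rho$ with $1/\rho=1/2+1/p'$.
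\end{proof}

\section{The optimal control problem}

We now check that Definition \ref{def:lift} is enough for dynamic programming, although $\nu$ need not belong to $E$.

\begin{hypothesis}\label{HP}
$(E,S,\Phi,g)$ is a real lift of $K$ on $[0,T]$ in a UMD space, and $\calU$ is compact. The functions $\beta,\sigma,R,F,G$ are bounded, Borel, and Lipschitz in the state variable, uniformly in the other variables. The functions $R$ and $F$ are continuous in $u$.
\end{hypothesis}

The initial curves are $x(\tau)=\langle g,S_{\tau-t}z\rangle$ with $z\in E$. Any H\"older continuous curve can be included. It suffices to add to $E$ a suitable space $W^{\alpha,p}(\R_+)$, with the left shift, evaluation at $0$, and $\Phi=0$.

\subsection{On the lifted forward equation}
We work in the augmented Brownian filtration $(\mathcal F_s)$. Let $X=X^{t,z}$ solve \eqref{X} with $R=0$. Picard iteration in the norm $\sup_\tau e^{-\lambda\tau}\|X_\tau\|_{L^2(\Omega)}$ gives a unique solution, because $\int_0^Te^{-2\lambda s}K(s)^2ds\to0$ as $\lambda\to\infty$. The same estimate shows that $X_\tau^{t,z}$ is continuous in $(t,\tau,z)$ with values in $L^2(\Omega)$. Put $dV_s=\beta(s,X_s)ds+\sigma(s,X_s)dW_s$.

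\begin{prop}\label{prop:Z}
Under Hypothesis \ref{HP} there is a predictable $E$-valued process $Z=Z^{t,z}$ such that
\begin{equation}\label{Z}
\langle y,Z_\tau\rangle=\langle y,S_{\tau-t}z\rangle+\int_t^\tau(\Phi^*y)(\tau-s)\,dV_s,\qquad y\in E^*.
\end{equation}
It is continuous in $(t,\tau,z)$ with values in $L^2(\Omega;E)$, and $X_\tau=\langle g,Z_\tau\rangle$. Given $\mathcal F_s$, the process $(Z_\tau,W_\tau-W_s)_{\tau\ge s}$ has the law of $(Z^{s,z'}_\tau,W_\tau-W_s)_{\tau\ge s}$ at $z'=Z_s$.
\end{prop}
\begin{proof}
The drift term is $\Phi$ applied to a bounded function. The stochastic term corresponds to the adapted random operator $\Phi U$, where
\[
(Uf)(a)=\one_{(0,\tau-t)}(a)\,\sigma(\tau-a,X_{\tau-a})f(\tau-a).
\]
By (G1), $\|\Phi U\|_\gamma$ is bounded by a constant. In a UMD space such an operator has a stochastic integral, whose $L^2(\Omega;E)$ norm is comparable to $(\E\|\Phi U\|_\gamma^2)^{1/2}$; see \cite{NVW}. Continuity follows from that of $X$, from (G1) and from dominated convergence. It provides a predictable version.

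Since $\Phi^*g=K$ on $(0,T)$, we have $X=\langle g,Z\rangle$. Since $\Phi^*S_a^*y=\sL_a\Phi^*y$, identity \eqref{Z} also holds for $\tau\ge s$ with $(s,Z_s)$ in place of $(t,z)$. Taking $y=g$, we see that $X$ solves the equation started at $(s,Z_s)$. The last assertion follows from uniqueness, after approximating $Z_s$ by simple random variables.
\end{proof}

\subsection{The HJB equation}
Put $P_{t,s}[\phi](z)=\E[\phi(Z^{t,z}_s)]$ and
\[
\calH(s,x,\xi)=\min_{u\in\calU}\big[F(s,x,u)+\xi R(s,x,u)\big].
\]
Let $\hat u(s,x,\xi)$ be a Borel minimizer. The expression $\nabla w\,\nu\sigma$ used in \cite{DNG} has no meaning when $\nu\notin E$. As in the theory of generalized directional gradients \cite{FT2}, we replace it by a covariation with the noise. For bounded Borel $w$ on $[0,T]\times E$, let
\[
\calD w(t,z)=\lim_{n\to\infty}n\,\E\big[w(t+1/n,Z^{t,z}_{t+1/n})(W_{t+1/n}-W_t)\big]
\]
where the limit exists in $\R$, and let $\calD w(t,z)=0$ elsewhere.

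\begin{lema}\label{lem:D}
Let $Z=Z^{t,z}$. Suppose that $w(s,Z_s)=w(t,z)+\int_t^sa_\tau\,d\tau+\int_t^sq_\tau\,dW_\tau$ almost surely for each $s$, with $a,q$ predictable and square integrable. Then $q_s=\calD w(s,Z_s)$, $ds\otimes d\mathbb P$-almost everywhere.
\end{lema}
\begin{proof}
By Proposition \ref{prop:Z}, the $n$-th term in the definition of $\calD w(s,Z_s)$ equals
\[
\E\Big[n\int_s^{s+1/n}q_\tau\,d\tau\,\Big|\,\mathcal F_s\Big]+\E\Big[(W_{s+1/n}-W_s)\,n\int_s^{s+1/n}a_\tau\,d\tau\,\Big|\,\mathcal F_s\Big].
\]
The Hardy--Littlewood maximal functions $a^*$ and $q^*$, taken in time, are square integrable. The second term is bounded by $n^{-1/2}\E[(a^*_s)^2|\mathcal F_s]^{1/2}$. The first tends to $q_s$ by Lebesgue's differentiation theorem and conditional dominated convergence.
\end{proof}

\begin{defin}
A bounded Borel function $w$ is a \emph{mild solution} of the HJB equation if, for all $(t,z)$, we have $\E\int_t^T|\calD w(s,Z^{t,z}_s)|^2ds<\infty$ and
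\[
w(t,z)=P_{t,T}\big[G(\langle g,\cdot\rangle)\big](z)+\int_t^TP_{t,s}\big[\calH(s,\langle g,\cdot\rangle,\calD w(s,\cdot))\big](z)\,ds .
\]
\end{defin}

An \emph{admissible system} is a filtered probability space carrying a Brownian motion, a predictable $\calU$-valued control $u$ and a solution $X^u$ of \eqref{X}. We denote by $Z^u$ the process $Z^{t,z}$ built, after Girsanov's change of measure, from $W^u=W+\int_t^\cdot R(s,X_s^u,u_s)\,ds$. By uniqueness, $X^u=\langle g,Z^u\rangle$.

\begin{teo}\label{th:HJB}
Under Hypothesis \ref{HP} there is a unique mild solution $v$. Every admissible system satisfies $J(t,x,u)\ge v(t,z)$. Equality holds for some admissible system that obeys the feedback law
\[
u_s=\hat u\big(s,\langle g,Z^u_s\rangle,\calD v(s,Z^u_s)\big).
\]
\end{teo}
\begin{proof}
The Hamiltonian is Lipschitz in $\xi$, and
\[
|\calH(s,x,\xi)-\calH(s,x',\xi)|\le C(1+|\xi|)\min(|x-x'|,1).
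\]
By \cite{EPQ}, the backward equation
\begin{equation}\label{BSDE}
p_\tau=G(X_T)+\int_\tau^T\calH(s,X_s,q_s)\,ds-\int_\tau^Tq_s\,dW_s
\end{equation}
has a unique square integrable solution. The number $v(t,z):=p_t$ is deterministic. It is bounded by the comparison theorem, and continuous in $(t,z)$ by the stability estimate. Uniqueness and Proposition \ref{prop:Z} give $p_s=v(s,Z_s)$, so $q_s=\calD v(s,Z_s)$ by Lemma \ref{lem:D}. Taking expectations in \eqref{BSDE} shows that $v$ is a mild solution.

If $w$ is any mild solution, the Markov property gives
\[
w(s,Z_s)=\E\Big[G(X_T)+\int_s^T\calH(\tau,X_\tau,\calD w(\tau,Z_\tau))\,d\tau\,\Big|\,\mathcal F_s\Big].
\]
By martingale representation and Lemma \ref{lem:D}, the pair $(w(s,Z_s),\calD w(s,Z_s))$ solves \eqref{BSDE}. Hence $w=v$.

For an admissible system, write \eqref{BSDE} with $W^u$ and take expectations under the original probability. The stochastic integral against $W$ has mean zero, because the Girsanov density and its inverse have all moments. With $q_s=\calD v(s,Z^u_s)$ we obtain
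\[
J(t,x,u)-v(t,z)=\E\int_t^T\big[F(s,X_s^u,u_s)+q_sR(s,X^u_s,u_s)-\calH(s,X_s^u,q_s)\big]ds\ge0 .
\]
Finally, start from $Z^{t,z}$, define $u$ by the feedback law, and change the probability so that $W-\int_t^\cdot R\,ds$ is a Brownian motion. This is an admissible system for which the integrand vanishes.
\end{proof}

\section{Some examples of kernels}

The fractional kernels $t^{\alpha-1/2}$ with $\alpha>0$ have quasi-contractive Hilbert lifts, because $t_+^\alpha$ is locally in $W^{1,p}$ for some $p>1$. These include the kernel $\sqrt t$ of the consumption problem in \cite{DNG}.

Suppose instead that past consumption and past shocks affect the cash flow only during a window of length $\delta$, so that $K=\one_{(0,\delta)}$. This kernel is not liftable in Hilbert spaces, by Corollary \ref{co:cont}. It is liftable in UMD spaces by Corollary \ref{co:mon}, and Theorem \ref{th:HJB} applies to it. We close by showing that all the classes considered in this paper differ.

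\begin{prop}\label{prop:strict}
Each of the following classes of real kernels is strictly contained in the next:
\begin{itemize}
\item[1)] kernels with quasi-contractive Hilbert lifts on all intervals $[0,T]$;
\item[2)] kernels liftable in Hilbert spaces;
\item[3)] kernels liftable in subquotients of UMD lattices;
\item[4)] kernels liftable in UMD spaces;
\item[5)] $L^2_{loc}(\R_+)$.
\end{itemize}
The first two inclusions are strict already for completely monotone kernels.
\end{prop}
\begin{proof}
For a nonnegative sequence $a\in\ell^2$, consider the completely monotone kernel
\begin{equation}\label{CM}
K(t)=\sum_{j\ge2}a_j2^{j/2}e^{-2^jt}.
\end{equation}
The sequence $m$ is the convolution of $a$ with a summable sequence, and $m_j\ge a_j/e$. So for $\rho\ge1$ we have $m\in\ell^\rho$ if and only if $a\in\ell^\rho$. By Theorem \ref{th:convex} and Corollary \ref{co:mon}, the choice $a_j=1/j$ separates 1) from 2), and $a_j=j^{-1/2}(\log j)^{-3}$ separates 2) from 3). The kernel $|t-1|^{-1/2}\log^{-2}(e+1/|t-1|)$ separates 4) from 5), by Corollary \ref{co:mon} b).

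To separate 3) from 4) we use a sum of two lacunary sets, as is done for noncommutative $\Lambda(p)$ sets in \cite{Har}. Let $A_n,B_n$, $n\ge1$, be pairwise disjoint sets of positive integers, where $A_n$ and $B_n$ have $N=2^n$ elements. Put
\[
k_n(t)=\sum_{a\in A_n,\ b\in B_n}e^{i(3^a+3^b)t},\qquad K=\operatorname{Re}\sum_n2^{-15n/8}k_n .
\]
All these frequencies are distinct, so $K\in L^2_{loc}(\R_+)$.

We lift $k_n$ in the space of $N\times N$ matrices with the Schatten $4$-norm. Let $S_t$ multiply the entry $(a,b)$ by $e^{i(3^a+3^b)t}$. This is an isometry, being a two-sided multiplication by diagonal unitary matrices. Let $\Phi f$ have entries $\int f(s)e^{i(3^a+3^b)s}ds$, and let $g$ be the sum of the entries. Then $\|g\|=N$. On each period, $\|\Phi\|_\gamma$ is comparable to the mean Schatten $4$-norm of a standard Gaussian matrix, which is at most $CN^{3/4}$. Since $\sum_n2^{-15n/8}2^{7n/4}<\infty$, a weighted $\ell^2$-sum as in Lemma \ref{lem:sum} shows that $K$ belongs to class 4).

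Suppose that $\Gamma=\Gamma_K^{2\pi}$ were $p$-summing. For $\tau\in[0,2\pi]$ let $f_\tau=\sL_\tau\bar k_n$, restricted to $(0,2\pi)$. Then $\|\Gamma f_\tau\|_\infty\ge\Gamma f_\tau(\tau)=\pi2^{n/8}$. For $\|h\|_2\le1$, the function $\tau\mapsto(f_\tau,h)$ has $L^2(0,2\pi)$ norm at most $C$, and its frequencies are of the form $-(3^a+3^b)$. On such functions all $L^p$ norms with $2\le p<\infty$ are equivalent, by Bonami's theorem \cite{Bonami}. Integrating \eqref{Pietsch} over $\tau$ gives $2^{n/8}\le C_p\,\pi_p(\Gamma)$ for all $n$, which is impossible. By Theorem \ref{th:lattice}, $K$ is not in class 3).
\end{proof}

\begin{obs}\label{rem:Peller}
Theorem \ref{th:UMD} is false with ``Hilbert'' in place of ``UMD''. Take \eqref{CM} with $a_j=j^{-1/2}(\log j)^{-3}$, which is not liftable in Hilbert spaces. Let $k_n$ be the part of the sum with $2^n\le j<2^{n+1}$. Then $\|k_n\|_2\le\lambda:=Cn^{-3}$, and the curve $x\mapsto\sL_xk_n$ has length at most $C2^{n/2}\lambda$ in $H$. Together with \eqref{monotone}, this gives $N(2^{-l}\lambda)\le C\min(4^l,2^{n/2+l})$ for the kernel $k_n$. By \eqref{chain}, $\pi_2(\Gamma^T_{k_n})\le Cn^{-2}$. Hence $\Gamma_K^T$ is $2$-summing, and by \eqref{Pietsch} it satisfies condition ii) of Theorem \ref{th:UMD} with $Y$ a Hilbert space.
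\end{obs}

\end{document}
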